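# OPTIMAL LEARNING-AUGMENTED ONLINE SCHEDULING WITH A FEW WRONG PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what a predicted machine assignment is worth to an online scheduler when it is wrong on only a few jobs. For makespan minimization on $m$ identical machines, we show that the optimal deterministic competitive ratio under at most $k$ wrong predictions is $1+1/\sqrt2+o(1)\approx1.707$ throughout the range $2\le k=o(m)$. Two errors are therefore asymptotically as harmful as any sublinear number, and we prove that a linear number is strictly more harmful. Our algorithm also tolerates arbitrarily many errors, provided that the affected jobs carry a vanishing fraction of the total processing time. Under arbitrary predictions, its ratio is bounded by an absolute constant. Finally, we show that an asymptotically optimal algorithm for three errors has no better asymptotic guarantee even when its predictions are perfect.

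## 1 INTRODUCTION

In online makespan minimization, jobs arrive one at a time and each must be placed permanently on one of $m$ identical machines. List Scheduling is $(2-1/m)$-competitive (Graham, 1966), and for large $m$ no deterministic algorithm has a ratio below 1.852 (Albers, 1999).

Predictions can remove this barrier. In the model of Anonymous (2027), every job arrives with a suggested machine. Their Dual-Cap algorithm is $(1+\varepsilon)$-competitive under perfect suggestions (*consistency*), and its ratio under arbitrary suggestions (*robustness*) is nearly optimal for that consistency. Between these extremes, they measure error by the cost of the predicted schedule, and they point out that this is not a job-wise measure.

The distinction matters, because one wrong suggestion can double the predicted makespan. If jobs of sizes $1$ and $1-1/m$ are predicted to the same machine, Dual-Cap puts them together for every $\varepsilon$. A single error thus removes its whole advantage over List Scheduling. This raises a natural question: *what is the best competitive ratio when almost every job is predicted correctly?*

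We answer this question asymptotically. The difficulty is that a mispredicted large job needs a lightly loaded machine, whereas the predicted schedule may load all machines evenly. Our algorithm creates light machines by overriding predictions that may well be correct. When it cannot create enough of them, the input must contain too many large jobs for the optimum to be small. Our contributions are the following.

- We give a 200-robust algorithm with ratio $1+1/\sqrt2+O((k/m)^{1/4})$ whenever the mispredicted jobs have total size at most $k\cdot\mathrm{OPT}$. This includes every input with at most $k$ wrong predictions (Section 3.4).
- We prove a lower bound of $1+1/\sqrt2$ for two errors and a strictly larger bound for linearly many. Hence, for $k\ge2$, the optimal ratio tends to $1+1/\sqrt2$ if and only if $k/m\to0$ (Section 3.5).
- We show that consistency $\alpha$ and ratio $\rho<2$ under three errors require $(\alpha-1)(\rho-1)\ge1/2$. Our algorithm asymptotically meets this bound (Section 3.5).

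## 2 RELATED WORK

**Classical online scheduling.** Without predictions, Fleischer & Wahl (2000) obtain an asymptotic ratio of 1.9201, and Rudin (2001) gives a lower bound of 1.88. The constant $1+1/\sqrt2$ is an early lower bound of Faigle et al. (1989). Our two-error bound adds predictions to their job sequence, and our main result shows that their constant is tight in this setting. Keeping some machines light and deriving a contradiction from $m+1$ large jobs are classical ideas (Bartal et al., 1995; Albers, 1999). Separating short from tall machines by a threshold is used in bin stretching (Azar & Regev, 2001).

**Scheduling with predictions.** The closest work is Anonymous (2027). We use its model and its technique of completing a prefix so that a chosen assignment becomes optimal. Guyot & Lassota (2025) count wrong machine predictions under class constraints and obtain ratio $k+1$ for $k$ errors. Our two error measures, and the overload bound in Eq. (1), come from Xefteris (2026), who studies offline restricted assignment. Bampis et al. (2026) study offline recovery of an optimum from an assignment with $k$ misplaced jobs. We know of no earlier online guarantee for large $m$ that improves on the prediction-free ratio once even one arbitrary prediction may be wrong.

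**Sensitivity to small errors.** Elenter et al. (2024) show that algorithms with an optimal consistency–robustness trade-off can be brittle in one-way trading. A similar effect occurs here. By Lemma 4 of Anonymous (2027), consistency below $3/2$ forces two unit jobs with the same prediction onto one machine, which gives ratio 2 under one error.

## 3 OPTIMAL SCHEDULING WITH A FEW WRONG PREDICTIONS

### 3.1 Problem Setup

Job $t$ reveals a size $p_t>0$ and a prediction $h_t\in[m]$, which we call its *label*. It must be assigned before the next job appears, and the length $n$ of the input $I$ is unknown. Let $C^A_{\max}(I)$ be the makespan of algorithm $A$ and $\mathrm{OPT}(I)$ the offline optimum. With $\sigma$ ranging over optimal assignments, define

$$N(I):=\min_\sigma\big|\{t:\sigma(t)\ne h_t\}\big|,\qquad D(I):=\min_\sigma\sum_{t:\sigma(t)\ne h_t}\frac{p_t}{\mathrm{OPT}(I)}.$$

The optimal ratio under $k$ wrong predictions is

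$$R_N^*(m,k):=\inf_A\ \sup_{I:\,N(I)\le k}\frac{C^A_{\max}(I)}{\mathrm{OPT}(I)},$$

where $A$ ranges over deterministic online algorithms. Define $R_D^*(m,k)$ in the same way using $D$. Since $D(I)\le N(I)$, we have $R_N^*\le R_D^*$. The consistency $\mathrm{Cons}(A)$ is the worst ratio over inputs with $N(I)=0$, and the robustness $\mathrm{Rob}(A)$ is the worst ratio over all inputs.

### 3.2 The Freeze-and-Divert Algorithm

Fix $0<\eta\le1/10$ and $1\le k\le\eta^4m/130$, and set

$$a:=1/\sqrt2,\qquad x:=a+\eta,\qquad K:=\lfloor3k/\eta^2\rfloor,\qquad Z:=\{1,\dots,\lceil m/10\rceil\}.$$

We write $y^+:=\max\{y,0\}$, and *step* $t$ is the processing of job $t$.

**Estimating the optimum.** Let $S_i(t):=\sum_{j\le t:h_j=i}p_j$ and $B_t:=\max\{\max_{j\le t}p_j,\ \frac1m\sum_{j\le t}p_j\}$. Let $L_t$ be the smallest $L\ge B_t$ satisfying

$$\big|\{j\le t:p_j>L/2\}\big|\le m\qquad\text{and}\qquad\sum_i\big(S_i(t)-L\big)^+\le kL.\tag{1}$$

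Both conditions remain true when $L$ increases or $t$ decreases, so $L_t$ is nondecreasing. A *scale* is an integer power of $1+\eta$. Let $U_t$ be the smallest scale that is at least $(1+\eta)L_t$. We write $U$ for its current value.

**Job types.** Each label $i$ has a *recorded load* $s_i$, initially zero. Job $t$ is *negligible* if $U_t\ge110B_t$. Otherwise it is *stray* if $s_{h_t}+p_t>U_t$, and *regular* if not. Only regular jobs are added to the recorded loads, so $s_i\le U$ always. We write $s_i'$ for the value that $s_i$ will have at the end of the current step. A step is *crowded* if at least $m/2$ labels have $s_i>aU$.

Separately, job $t$ is *small* if $p_t\le aU_t$ and *big* otherwise. For a scale $T$, it is *$T$-large* if it is big and $p_t>T/2$.

**Ownership.** We maintain a partial matching between labels and machines. Initially label $i$ owns machine $i$. A machine with no owner is *vacant*, so there are equally many vacant machines and labels without a machine.

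Let $\ell_u$ be the load of machine $u$, and let $\lambda:=\min_u\ell_u$. The *height* $g_i$ of a label is the load of its machine, or $\lambda$ if it has none. Its *excess* is

$$e_i:=\begin{cases}(g_i-s_i)^+,&i\notin Z,\\ (g_i-s_i-U/10)^+,&i\in Z.\end{cases}$$

We use three operations. None relocates an earlier job or decreases a height.

- Label $i$ *serves* a job by placing it on its machine. If $i$ has no machine, it first takes a least-loaded one, displacing any owner.
- Label $i$ *moves* by becoming the owner of a vacant machine $u$ with $\ell_u>g_i$. Its previous machine, if any, becomes vacant.
- A job is *dropped* by placing it on a least-loaded machine and making that machine vacant.

**Frozen labels.** For every scale $T$ we maintain a set $F_T$ of labels, initially empty. A label is *frozen* while it belongs to $F_T$ for some $T\ge U$. The regular jobs of frozen labels are sent elsewhere, which saves machines for mispredicted jobs. A label is *$T$-exempt* if it has a regular $T$-large job that is the current job or was diverted earlier in line 5.

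---

**Algorithm 1** Freeze-and-Divert (FD)

For each job $t$, set $p:=p_t$, $i:=h_t$, $U:=U_t$, and proceed as follows, breaking ties by index.

1. If the job is negligible, a label of minimum height in $Z$ serves it, and the step ends.
2. For every scale $T\ge U$ and every label $j$ in turn, add $j$ to $F_T$ if $|F_T|<K$, $g_j\le xT$, $s_j'>(1-a)T$, and $j$ is not $T$-exempt.
3. If the step is crowded, then while some unfrozen label $j$ with $s_j>aU$ can move, move it.
4. The job is **kept** if it is regular, $i$ is unfrozen, and either the job is big or $p>e_i$. In this case:
   - if the step is crowded and $s_i'>aU$, move $i$ to the most loaded vacant machine $u$ with $g_i<\ell_u\le(1+x)U-p$, if there is one;
   - then let $i$ serve the job.
5. Otherwise the job is **diverted**. In this case:
   - if the step is crowded and the job is small, it is served by a *host*, meaning an unfrozen label $j\notin Z$ with $s_j>aU$ and $e_j\le\eta U$;
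   - otherwise it is dropped.
6. If the job is regular, set $s_i\leftarrow s_i+p$.

---

Only the $O(1/\eta)$ scales in $[U,U/(1-a))$ matter in line 2, and line 3 makes at most $m^2$ moves. Each step therefore uses polynomially many arithmetic operations.

### 3.3 Feasibility of Freeze-and-Divert

**Theorem 1 (Feasibility).** *On every input, a host exists whenever line 5 requires one, and the machine receiving job $t$ has load at most $(1+x)U_t$ after the assignment. If the job is negligible, this load is at most $11B_t$.*

*Proof sketch.* A potential function shows that most labels have little excess, so hosts exist. If the cap first fails at scale $T$, every machine has load above $xT$ and the current job is larger than $T/2$.

Well before this happens, half of the recorded loads exceed $aT$. From then on, steps are crowded and $aU>a^2T=T/2$. A machine that received a dropped job of size at most $T/2$ therefore has room for the job of any typical label, and it is reused. We deduce that there are no more vacant machines than dropped $T$-large jobs.

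If $|F_T|=K$, the frozen labels force more vacancies than this bound allows. If $|F_T|<K$, every owner has a kept $T$-large job, and we find $m+1$ jobs larger than $T/2$. Both cases are impossible. Appendix A contains the complete proof. □

### 3.4 Performance Guarantees

**Theorem 2 (Error tolerance and robustness).** *Suppose some assignment of makespan $C$ disagrees with the predictions on jobs of total size at most $kC$. Then*

$$C^{\mathrm{FD}}_{\max}(I)\le\Big(1+\frac1{\sqrt2}+5\eta\Big)C.$$

*In particular, this holds with $C=\mathrm{OPT}(I)$ whenever $D(I)\le k$. Moreover, $\mathrm{Rob}(\mathrm{FD})\le200$.*

*Proof.* We have $C\ge B_n$, and at most $m$ jobs are larger than $C/2$. The assignment removes volume at least $(S_i(n)-C)^+$ from predicted machine $i$, so $L=C$ satisfies Eq. (1). Thus $U_n\le(1+\eta)^2C$. The first claim follows from Theorem 1 and $(1+a+\eta)(1+\eta)^2\le1+a+5\eta$.

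For robustness, a negligible job brings its machine to load at most $11B_t$. Any other job brings it to at most $(1+x)\,110B_t\le200B_t$. Finally, $B_t\le\mathrm{OPT}(I)$. □

**Interpretation.** If the mispredicted jobs carry a $\delta$ fraction of the total processing time, then $D(I)\le\delta m$. Their number, positions and labels may all be adversarial. The guarantee also degrades smoothly when the predictions approximate a suboptimal schedule. Robustness stays bounded as $\eta\to0$.

### 3.5 Lower Bounds and Optimality

**Theorem 3 (Constantly many errors).** *Let $m\ge4$.*

*(i) Both $R_N^*(m,2)$ and $R_D^*(m,1)$ are at least $1+1/\sqrt2$.*

*(ii) If $A$ has ratio at most $\rho<2$ on all inputs with $N(I)\le3$, then $(\mathrm{Cons}(A)-1)(\rho-1)\ge1/2$.*

*Proof.* For $b\ge2$, present unit jobs $u_1,\dots,u_m$, then jobs $v_1,\dots,v_m$ of size $b$, and then a job $w$ of size $2b$. Let $\sigma$ assign $u_i$ and $v_i$ to machine $i$. It is optimal after the first block and after the second.

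Obtain $\sigma'$ from $\sigma$ by sending $u_1,u_2,v_1$ to machines $3,4,2$, respectively, and placing $w$ on machine 1. It has makespan $2b$ and is optimal for the full input.

Whatever the predictions, one of three outcomes occurs.

- Two unit jobs share a machine, giving ratio at least 2 after the first block.
- The unit jobs are separated but two jobs $v_i$ share a machine, giving ratio at least $1+b/(1+b)$ after the second block.
- All loads equal $1+b$ when $w$ arrives, giving ratio $1+(1+b)/(2b)$.

For (i), take $b=1+\sqrt2$, so that all three ratios are at least $1+1/\sqrt2$. Predict $u_1$ and $w$ according to $\sigma'$, and all other jobs according to $\sigma$. On the two prefixes only $u_1$ is wrong, and on the full input only $u_2$ and $v_1$ are wrong. In each case $N\le2$ and $D\le1$.

For (ii), predict according to $\sigma'$. Take $b>(\rho-1)/(2-\rho)$, which exceeds 2 by (i). Both prefixes have $N\le3$, so the first two outcomes are excluded. The full input has perfect predictions, and hence $\mathrm{Cons}(A)\ge1+(1+b)/(2b)$. Let $b$ decrease to $(\rho-1)/(2-\rho)$. □

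**Theorem 4 (Linearly many errors).** *For integers $5\le k\le m/2$,*

$$R_N^*(m,k)\ge1+\frac1{\sqrt2}+2^{-7-m/(k-3)}.$$

*Proof sketch.* We split the second block into batches of $k-3$ jobs with slowly increasing sizes. The error budget lets the offline schedule clear the unit jobs from beneath the current batch. The sizes can then start strictly below $1+\sqrt2$ while pairing two jobs remains too costly. Appendix B contains the complete proof. □

**Theorem 5 (Optimality).** *For all integers $m\ge4$ and $k\ge2$,*

$$1+\frac1{\sqrt2}\ \le\ R_N^*(m,k)\ \le\ R_D^*(m,k)\ \le\ 1+\frac1{\sqrt2}+17\Big(\frac km\Big)^{1/4}.$$

*For $k=k(m)\ge2$ and $m\to\infty$, each of the two optimal ratios tends to $1+1/\sqrt2$ if and only if $k/m\to0$.*

*Proof.* The lower bound is Theorem 3(i). Set $\eta:=(130k/m)^{1/4}$, so that $5\eta\le17(k/m)^{1/4}$. If $\eta\le1/10$, apply Theorem 2. Otherwise the claimed upper bound exceeds 2, and List Scheduling suffices. If $k/m$ stays bounded away from zero along a subsequence, Theorem 4 and monotonicity in $k$ keep both ratios bounded away from $1+1/\sqrt2$ along it. □

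**Interpretation.** The optimal ratio jumps from 1 to about 1.707 within two errors, and then stays there for any sublinear number. By Theorem 3(ii), ratio $1+1/\sqrt2+o(1)$ under three errors forces consistency at least $1+1/\sqrt2-o(1)$. Our algorithm's guarantee under perfect predictions thus cannot be improved asymptotically without weakening its guarantee under errors.

## 4 CONCLUSION

We determined the asymptotic value of an almost correct assignment prediction and the exact range of error counts $k\ge2$ over which this value persists. It is below every ratio attainable deterministically without predictions, and it is compatible with constant robustness.

Our algorithm's guarantee requires a very large number of machines, and we have not optimized its constants. We leave open the rate of convergence between Theorems 4 and 5, the case of a single wrong prediction, and the extensions to randomization and rejection.

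## A DEFERRED PROOF OF FEASIBILITY (THEOREM 1)

### A.1 Stray Jobs and Frozen Labels

Call a job *charged* if it is stray, or if it is regular and its label is frozen after line 2 of its step. Let $W_t$ be the total size of the charged jobs among the first $t$. A diverted job that is not charged is regular and small, and satisfies $p\le e_i$ in line 4.

**Lemma 6 (Volume bounds).** *Through step $t$, stray jobs have total size at most $1.1kU_t/\eta^2$, and $W_t\le\eta mU_t/10$. At most $m/100$ labels are frozen at any time.*

*Proof.* Fix a scale $U$ used by step $t$, and let $r\le t$ be the last step with $U_r=U$. Every stray job arriving at this scale has a label $i$ with $S_i(r)>U$. For such a label and $L:=U/(1+\eta)\ge L_r$, we have $S_i(r)\le\frac{1+\eta}{\eta}(S_i(r)-L)$. By Eq. (1), the stray jobs of this scale have total size at most $kU/\eta$. The scales up to any value $y$ sum to at most $1.1y/\eta$, which proves the first claim.

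A nonempty $F_T$ has $T<U_t/(1-a)$, since recorded loads are at most $U_t$. Therefore

$$\sum_T|F_T|\,T\le\frac{1.1KU_t}{(1-a)\eta}\le\frac{12kU_t}{\eta^3}.\tag{2}$$

The regular jobs of one label that arrive while $U\le T$ have total size at most $T$. So Eq. (2) bounds the total size of charged regular jobs, and $W_t\le13kU_t/\eta^3\le\eta mU_t/10$. Each frozen label contributes at least $U_t$ to Eq. (2), so there are at most $12k/\eta^3\le m/100$ of them. □

### A.2 The Excess Potential

Define

$$X:=\sum_ie_i+\sum_{u\text{ vacant}}(\ell_u-\lambda).$$

**Lemma 7 (Excess bound).** *The algorithm is well-defined, and $X\le W_t$ after step $t$. A negligible job brings its machine to load at most $11B_t\le U_t/10$.*

*Proof.* The heights sum to at most the total load, which is at most $mB_t$. Some label in $Z$ thus has height at most $10B_t$, proving the last claim.

We now follow $X$ through one step. We hold $\lambda$ at its old value and update it at the end.

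- Increasing $U$ does not increase $X$. Taking a least-loaded machine, or making it vacant, changes neither the heights nor the sum over vacant machines.
- A move of label $i$ to machine $u$ raises $e_i$ by at most $\ell_u-g_i$ and lowers the sum over vacant machines by exactly that amount.
- A label that serves a negligible job has excess zero afterwards.
- Serving and recording a kept job raises both $g_i$ and $s_i$ by $p$.
- Placing a diverted job raises $X$ by at most $p$. If the job is not charged, line 6 then lowers $e_i$ by $p$.
- When $\lambda$ rises by $\Delta$, each label without a machine gains at most $\Delta$ in excess. The term of each vacant machine falls by $\Delta$, and the two groups have equal size.

Hence $X$ grows only through charged jobs, and by at most their size. In particular, when a host is needed, $X\le\eta mU/10$, so at most $m/10$ labels have excess above $\eta U$. At least $m/2$ labels have $s_j>aU$, and $m/2>m/10+|Z|+m/100$. A host therefore exists. □

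### A.3 Height Bounds

Suppose for a contradiction that step $t$ is the first to violate the cap $(1+x)U_t$. We keep this $t$ fixed for the rest of Appendix A.

**Lemma 8 (Heights).** *If label $i$ moves or serves a job in a step before $t$, its new height is at most*

$$x\max\{U,\ s_i'/(1-a)\}.\tag{3}$$

*Consequently, at the beginning of every step up to and including $t$, every label satisfies*

$$g_i\le\max\{\lambda,\ xU,\ xs_i/(1-a)\}.\tag{4}$$

*Moreover, job $t$ is placed on a least-loaded machine.*

*Proof.* Since $x\ge a$ and $a(2a-1)=1-a$, we have $(1+x)/a\le x/(1-a)$. If $s_i'>aU$, Eq. (3) therefore follows from the cap $(1+x)U$. This covers all moves, all hosts and all kept big jobs. Negligible jobs are covered by Lemma 7.

For a kept small job with no move in line 4, we have $e_i<p$, so the new height is

$$g_i+p\le s_i'+U/10+p.\tag{5}$$

This is at most $2s_i'+U/10$, and Eq. (3) follows from $2(1-a)+1/10<x$. An owned machine is either still empty or had its current load when its owner last moved or served a job. This gives Eq. (4).

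Now consider step $t$. A negligible job respects the cap, as does a job served after a move in line 4. A host has height at most $(1+\eta)U$ and serves a small job, so it also respects the cap. A dropped job goes to a least-loaded machine.

It remains to consider a kept job with no move in line 4. If $p\le0.6U$, the job is small and Eq. (5) gives load at most $1.7U$, within the cap. Otherwise $s_i<0.4U$, so $i$ did not move in line 3 and Eq. (4) still applies. If $g_i\le xU$, the cap holds. If $g_i\le xs_i/(1-a)\le3.5xs_i$, then

$$g_i+p\le U+(3.5x-1)s_i\le(0.6+1.4x)U\le(1+x)U.$$

Thus a violation requires $g_i=\lambda$. □

Set $T:=U_t$. At the beginning of step $t$ we have $\lambda+p_t>(1+x)T$, while $\lambda$ and $p_t$ are both at most $B_t\le T$. Hence

$$\lambda>xT\qquad\text{and}\qquad p_t>xT>T/2.\tag{6}$$

Call a machine or label *tall* if its load or height exceeds $xT$. Let $t^*<t$ be the step in which the last machine becomes tall. Until job $t^*$ is placed, $\lambda\le xT$.

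### A.4 Vacant Machines

**Lemma 9 (Vacancies).** *After step $t^*$, the number of vacant machines is at most the number of $T$-large jobs dropped so far.*

*Proof.* We keep one token on every vacant machine. When job $j$ is dropped, its machine receives token $j$, replacing any earlier token. When a label moves, the token on its new machine passes to its old machine, or is discarded if it had none. A token is also discarded when its machine is taken by a label in order to serve a job.

The load beneath a token never increases. Since $\lambda$ never decreases, the load beneath token $j$ is always at most $\lambda+p_j$.

It suffices to show that all tokens remaining after step $t^*$ belong to $T$-large jobs. Suppose token $j$ remains and job $j$ is not $T$-large. This token ends on a tall machine, so it has been on a tall machine ever since its creation.

**The late steps.** Let $\nu$ be the number of labels with $s_i>aT$. After any step up to $t^*$,

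$$\#\{\text{tall machines}\}\le\nu+|Z|+m/10.\tag{7}$$

To see this, pair owned machines with their owners, and pair vacant machines with the remaining labels. If a tall machine $u$ is paired with a label $i\notin Z$ having $s_i\le aT$, the pair contributes at least $\ell_u-s_i>\eta T$ to $X$. Since $X\le\eta mT/10$, there are at most $m/10$ such pairs.

After step $t^*$, Eq. (7) gives $\nu\ge0.8m-1$. Since $\nu$ grows by at most one per step, some step $\tau\le t^*$ begins with $\nu=\lceil m/2\rceil$. At that moment at most $0.7m+2$ machines are tall.

Call the steps $\tau,\dots,t^*$ *late*. Each is crowded and has $aT<U\le T$. A job dropped in a late step is therefore big, with size above $a^2T=T/2$. It follows that $j<\tau$. In every late step we also have $p_j\le\max\{aU_j,T/2\}\le aU$. The vacant machine $v$ currently carrying token $j$ thus satisfies

$$xT<\ell_v\le\lambda+aU.\tag{8}$$

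We now count the machines that become tall in late steps.

**Jobs that are not kept.** A negligible job makes no machine tall. After line 3, every possible host has height at least $\ell_v$ and is already tall. Dropped jobs are big, hence charged, and are larger than $T/2$. There are at most $2W_{t^*}/T\le m/50$ of them.

**Kept jobs.** If a kept job makes a machine tall, its label $i$ becomes tall in line 4. This happens at most once per label, so the labels in $Z$ account for at most $m/10+1$ machines.

For $i\notin Z$, we claim that $e_i>\eta U$ at the start of line 4. Suppose instead that $g_i\le s_i+\eta U$. If $s_i'\le aU$, there is no move, and the new load is at most $xU\le xT$. If $s_i'>aU$, then Eq. (8) gives

$$\ell_v+p\le g_i+aU+p\le s_i'+xU\le(1+x)U.$$

As $g_i\le xT<\ell_v$, label $i$ moves to a machine at least as loaded as $v$, which is already tall. Neither case creates a tall machine, proving the claim.

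To count these events, let $Y\ge0$ be $X$ with the excesses of tall labels omitted. The accounting in Lemma 7 applies to $Y$, except that a job served by a tall host adds nothing. In late steps, $Y$ therefore grows only through dropped jobs, which are charged. Its value before step $\tau$ plus all later increases is at most $W_{t^*}\le\eta mT/10$.

Each event in the claim lowers $Y$ by more than $\eta U>\eta aT$, because the label's excess leaves the sum. There are thus at most $m/(10a)\le0.142m$ such events.

**Total.** The number of tall machines after step $t^*$ is at most

$$(0.7m+2)+0.02m+(0.1m+1)+0.142m=0.962m+3<m,$$

where we used $m\ge130/\eta^4$. This contradicts the definition of $t^*$. □

### A.5 Completing the Proof

All counts below are taken after step $t^*$. A frozen label never moves and serves only negligible jobs. Since every machine ends up tall, we obtain the following observation.

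> **(∗)** A label that is not tall when it joins $F_{T'}$, for some $T'\ge T$, owns no machine after step $t^*$.

Let $\mathcal J$ be the set of diverted regular $T$-large jobs. Their labels are distinct, because recorded loads are at most $T$. We claim that these labels own no machine and lie outside $F_T$.

Let job $r\in\mathcal J$ have label $i$. The job is big and regular, so $s_i<(1-a)U_r$ at the beginning of step $r$. Hence $i$ did not yet belong to any $F_{T'}$ with $T'\ge U_r$, and Eq. (4) shows that $i$ was not tall.

Since the job was diverted, $i$ joined some $F_{T'}$ in this step. It was not $T'$-exempt, so $T/2<p_r\le T'/2$. Thus $T'>T$, and (∗) applies. Moreover, $i$ is $T$-exempt from step $r$ onward, so it never joins $F_T$. This proves the claim.

**Case 1: $|F_T|=K$.** The labels of $F_T$ were not tall when they joined it, so by (∗) they own no machine. Together with the claim, this gives at least $K+|\mathcal J|$ vacant machines.

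By Lemma 6, at most $2.2k/\eta^2<K$ stray jobs are $T$-large. Every other dropped $T$-large job belongs to $\mathcal J$. Lemma 9 therefore gives fewer than $K+|\mathcal J|$ vacant machines, a contradiction.

**Case 2: $|F_T|<K$.** Let $i$ be a label that owns a machine. Consider the step $r\le t^*$ in which it first comes to own a tall machine, by moving or by serving a job.

Job $r$ is not negligible, so $i$ is unfrozen after line 2. During that line, $g_i\le xT$. Since $U_r\le T$ and the new height exceeds $xT$, Eq. (3) gives $s_i'>(1-a)T$. The only remaining reason why $i$ did not join $F_T$ is that it was $T$-exempt. Thus $i$ is the label of a regular $T$-large job. By the claim, this job is not in $\mathcal J$, so it was kept.

Every owner therefore has its own kept $T$-large job. By Lemma 9, there are also at least as many dropped $T$-large jobs as vacant machines. This gives $m$ jobs larger than $T/2$ before step $t$, and job $t$ is another by Eq. (6). Since $T\ge L_t$, this contradicts Eq. (1).

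No step violates the cap. Together with Lemma 7, this proves Theorem 1. □

## B DEFERRED PROOF OF THE LOWER BOUND (THEOREM 4)

**Parameters.** Set $d:=k-3\ge2$, $q:=\lceil(m-d)/d\rceil\le m/d$, $\gamma:=2^{-q-7}$, and $\rho:=1+1/\sqrt2+\gamma$. Define

$$b_1:=\frac1{2\rho-3},\qquad b_j:=\rho(1+b_{j-1})-1-b_1\quad(2\le j\le q).$$

Then $2.3<b_1<2.5$ and $b_j-b_1=\rho(b_{j-1}-b_1)+\Delta$, where

$$\Delta=\big(2(\rho-1)^2-1\big)b_1\in(0,8\gamma].$$

Since $\rho<2$, the sequence increases and satisfies $b_j-b_1\le2^q\Delta\le1/16$. In particular, $2+b_j\le2b_1$ for all $j$, and $b_j\le1+b_{j-1}$ for $j\ge2$.

**Completing a prefix.** Suppose $A$ has ratio below $\rho$ on every input with $N\le k$. Consider a prefix with an assignment of makespan at most $C$ that differs from the predictions on at most $k$ jobs. Append correctly predicted jobs that fill every machine of this assignment to exactly $C$. The resulting input has $\mathrm{OPT}=C$ and $N\le k$. Hence the makespan of $A$ on the prefix is below $\rho C$.

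**First block.** Present $m$ unit jobs predicted to machines $1,\dots,m$. Taking $C=1$ shows that $A$ places one on every machine.

**Second block.** For $i=1,\dots,m-d$, present a job of size $b_{\lceil i/d\rceil}$ predicted to machine $i$.

Consider a prefix ending with a job of size $b_j$. In the predicted assignment, at most $d$ machines hold a job of this size. Move their unit jobs to distinct machines among the last $d$. The makespan is then at most $C=b_1$ if $j=1$, and at most $C=1+b_{j-1}$ otherwise.

In both cases $1+b_1+b_j\ge\rho C$. So $A$ cannot place the current job with an earlier job of this block, and all jobs of the block go to distinct machines.

**Third block.** Present $d+1$ jobs of size $2b_1$, predicted to machine 1 and the last $d$ machines.

In the predicted assignment, move the job of size $b_1$ from machine 1 to machine 2. Also move the unit jobs of machines 1, 2 and the last $d$ machines to distinct machines among $3,\dots,m-d$. This is possible because $m\ge2d+6$. These $d+3=k$ changes give makespan $C=2b_1$.

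The schedule of $A$ contains $m+1$ non-unit jobs, so two of them share a machine. At least one of the two belongs to the third block. That machine has load at least $1+3b_1=\rho C$, a contradiction. Hence $R_N^*(m,k)\ge\rho\ge1+1/\sqrt2+2^{-7-m/(k-3)}$. □
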